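# Pairwise-Optimal Gossip Coverage of Polygons with Uniform Demand Is Within a Constant Factor of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gossip coverage algorithm of Durham, Carli and Bullo stops when no two neighboring robots can divide their joint territory more cheaply. We prove that this local condition gives a global guarantee. In a polygon with obstacles, with uniform demand and Euclidean geodesic distance, every pairwise-optimal partition costs at most $C$ times the optimum. The constant $C$ depends on the polygon but not on the number $N$ of robots. This holds for Voronoi partitions of the polygon itself, and on the visibility graph of a grid that is fine enough in terms of $N$. Centroidal Voronoi partitions, by contrast, can lose a factor of order $\sqrt N$. The proof rests on a scale-free shape factor of a convex cell. It also yields a sharp inequality bounding the cost of every centroidal Voronoi partition of a convex polygon, under uniform demand, through the shapes of its cells.

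## I. Introduction

Robots that answer service requests in a building must decide which of them is responsible for which part of it. Coverage control asks them to do so by local communication, while keeping the expected travel distance small. In gossip algorithms communication is minimal: two neighbors meet and trade territory, knowing nothing about the rest of the team. The question addressed here is whether such trades can keep a large team close to the global optimum.

Cortés et al. [3] adapted Lloyd's method to coverage control, and Bullo, Carli and Frasca [4] gave a gossip version. The equilibria of both are centroidal Voronoi partitions. Durham, Carli and Bullo [1] let each pair divide its joint territory optimally; see also [2]. They proved convergence to pairwise-optimal partitions, which were nearly optimal in most of their simulations. We know of no approximation guarantee for these partitions.

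Existing guarantees use more information. Local search for the $k$-median problem gives a constant factor [5], and an approximation scheme in planar settings [6], [7], but may move a center arbitrarily far. Sadeghi, Asghar and Smith [8] obtain a factor close to $5$ on graphs by relaying such moves along chains of robots. Iwase et al. [9] obtain a factor $2$ for a maximization variant by sharing additional information. The roundness of cells is known for *global* minimizers [10], [11].

This paper makes three contributions, all for uniform demand. First, we define a shape factor $\beta$ of a convex cell and bound it below in terms of the cell's roundness. Second, we show that every centroidal Voronoi partition of a convex polygon is within a factor $\bar\beta^{-1/2}$ of the optimal travel distance, where $\bar\beta$ is the average shape factor. No stability, and no relation between the sizes of the cells, is assumed. Third, we prove the constant-factor guarantee for pairwise-optimal partitions of polygons with obstacles and of their sufficiently fine visibility graphs.

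Several tools have precedents. The lifting in Lemma V.2 belongs to the Maxwell correspondence for power diagrams [12]. The erosion estimate in Section V-B is essentially Matheron's [13]. Lemma V.3 adapts the move-one-generator argument of [10], [11]. The shape factor is modeled on Šverák's truncated determinants [15] and on the Burkholder functionals connected with Astala's area distortion theorem [16]–[18].

Section II formulates the problem and Section III reviews pairwise optimality. Section IV states the results and Section V proves them. Section VI gives examples and Section VII concludes.

We write $|X|$ for area, $\#X$ for cardinality, $B(x,t)$ for a Euclidean disc, $n$ for the outer unit normal and $dl$ for arc length.

## II. Problem formulation

The environment $\Omega$ is a closed simple polygon, minus the interiors of finitely many disjoint simple polygons lying in its interior. Let $Z$ be its set of corners and $d$ its geodesic distance. Shortest paths bend only at corners, $d$ is comparable to Euclidean distance, and a geodesic ball of radius $t\le\operatorname{diam}\Omega$ has area comparable to $t^2$.

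For robot positions $c\in\Omega^N$, $N\ge2$, put
$$s(x)=\min_i d(x,c_i),\qquad V_i=\{x: d(x,c_i)=s(x)\},\qquad \delta_i=\min_{j\ne i}d(c_i,c_j).$$
For $r\in[1,2]$ the cost is $\mathcal H_r(c)=\int_\Omega s^r$, with minimum $\mathcal H_r^*(N)$. The case $r=1$ is travel distance, and $r=2$ is Lloyd's quadratic cost. Since $|\{s\le t\}|\le N\pi t^2$,
$$\mathcal H_r^*(N)\ge\frac{2|\Omega|}{r+2}\Big(\frac{|\Omega|}{\pi N}\Big)^{r/2}. \tag{1}$$
A grid of robots attains this order in $N$.

The *centroid* of a convex body $V$ is the unique minimizer of $a\mapsto\int_V|x-a|^r\,dx$. It lies in the interior of $V$. For convex $\Omega$, the cells $V_i$ form a *centroidal Voronoi partition* if the $c_i$ are distinct and each is the centroid of its cell.

**Definition II.1 (Visibility graph).** For $\eta>0$, the graph $G_\eta$ has vertex set $(\Omega\cap\eta\mathbb Z^2)\cup Z$. Two vertices are joined when the segment between them lies in $\Omega$, and the weight of the edge is its length.

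The path distance of $G_\eta$ equals $d$.

## III. Pairwise-optimal gossip coverage

We recall the setting of [1], with unit vertex weights. Let $p=\{p_i\}_{i=1}^N$ partition the vertices of a graph into nonempty connected sets. Write $d_u$ for distance in the subgraph induced by $u$. The centroid $c_i$ of $p_i$ is a vertex of $p_i$ minimizing $\sum_{x\in p_i}d_{p_i}(c_i,x)$. The cost $\mathcal H_{\rm expected}(p)$ is the sum of these minima.

**Definition III.1 (Pairwise-optimal partition).** The partition $p$ is *pairwise-optimal* if, whenever an edge joins $p_i$ to $p_j$, the union $u=p_i\cup p_j$ satisfies
$$\sum_{x\in p_i}d_{p_i}(c_i,x)+\sum_{x\in p_j}d_{p_j}(c_j,x)=\min_{a,b\in u}\sum_{x\in u}\min\{d_u(a,x),d_u(b,x)\}. \tag{2}$$

The algorithm of [1] selects an adjacent pair and, if (2) fails, divides $u$ between the best $a$ and $b$.

**Theorem III.2 ([1]).** If every pair is selected at bounded intervals, the algorithm reaches a pairwise-optimal partition in finitely many steps. The same holds almost surely if, at every step, each pair has conditional probability bounded away from zero of being selected.

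**Definition III.3 (Continuous version).** A *pairwise-optimal Voronoi partition* of $\Omega$ consists of distinct points $c_i$ and a measurable partition with $p_i\subset V_i$. Whenever $i\neq j$ and $V_i\cap V_j\neq\emptyset$, we require (2) with integrals in place of sums, with the distance $d$, and with $a,b\in\Omega$.

## IV. Performance guarantees

Let $V$ be a convex body with centroid $c$, and put $f(x)=|x-c|^r$. Define $F:\partial V\to\mathbb R^2$, up to translation, by $dF=f\,dx$. This curve closes because $\oint fn\,dl=\int_V\nabla f=0$. It bounds a convex body $V'$ whose normal at $F(x)$ is $n(x)$.

For $\lambda\ge0$ let $F_\lambda(x)=F(x)-\lambda x$. The signed area enclosed by $F_\lambda$ is
$$P(\lambda)=|V'|-\lambda(r+2)\int_Vf+\lambda^2|V|. \tag{3}$$
Let $A(\lambda)$ be the area of the erosion
$$A_\lambda=\{y:y+\lambda V\subset V'\}=\{y:(y-F_\lambda(x))\cdot n(x)\le0\ \text{ for all }x\in\partial V\}. \tag{4}$$
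For a polygon, one constraint per side suffices. If $\lambda<\min_{\partial V}f$, the curve $F_\lambda$ is convex and bounds $A_\lambda$, so $P(\lambda)=A(\lambda)$.

**Definition IV.1 (Shape factor).** With $q=2/r$,
$$\beta(V)=\frac{q(q+1)(q+2)}{2\pi}\int_0^\infty\big(P(\lambda)-A(\lambda)\big)\,\lambda^{-3-q}\,d\lambda. \tag{5}$$

This number is invariant under similarities and equals $1$ for a disc. The integrand generally changes sign, so its positivity needs proof.

**Proposition IV.2 (Positivity).** If $B(c,b)\subset V\subset B(c,h)$, then $\beta(V)\ge(b/h)^5/54$.

**Theorem IV.3 (Shape inequality).** Let $\Omega$ be a convex polygon and $r\in[1,2]$. Every centroidal Voronoi partition satisfies
$$\mathcal H_r(c)\le\frac{2|\Omega|}{r+2}\Big(\frac{|\Omega|}{\pi\sum_i\beta(V_i)}\Big)^{r/2}\le\bar\beta^{-r/2}\,\mathcal H_r^*(N), \tag{6}$$
where $\bar\beta=\frac1N\sum_i\beta(V_i)$. The first inequality is an equality for a square divided into equal squares.

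For environments with obstacles we take $r=1$ and isolate the two properties that are needed.

**Definition IV.4 (Equilibrium).** A configuration $c\in\Omega^N$ is a *$K$-equilibrium* if:

1. for every index set $I$, the set of points all of whose nearest robots belong to $I$ has area at most $K\sum_{i\in I}\delta_i^2$;
2. whenever $V_i$ is a convex body whose interior meets no other cell, $c_i$ is its centroid.

**Proposition IV.5 (Cost of equilibria).** Every $K$-equilibrium satisfies $\mathcal H_1(c)\le C(\Omega,K)/\sqrt N$.

The main result follows from this proposition.

**Theorem IV.6 (Constant-factor optimality).** For every environment $\Omega$ there is a constant $C$ such that, for every $N\ge 2$:

1. every pairwise-optimal Voronoi partition of $\Omega$ satisfies $\mathcal H_1(c)\le C\,\mathcal H_1^*(N)$;
2. there is $\eta_0(\Omega,N)>0$ such that, for $\eta<\eta_0$, every pairwise-optimal $N$-partition $p$ of $G_\eta$ satisfies
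$$\mathcal H_{\rm expected}(p)\le C\min_{p'}\mathcal H_{\rm expected}(p').$$

By Theorem III.2, the unmodified algorithm of [1] therefore reaches a $C$-approximation on these graphs from every initial partition. Beyond the Voronoi and centroid conditions, the proof uses only one exchange per robot, with a nearest other robot.

## V. Performance proofs

We use the standard formula for inner parallel bodies [14, §7.5]. For convex bodies $V$ and $V'$, the area of $A_\lambda=\{y:y+\lambda V\subset V'\}$ is absolutely continuous in $\lambda$. While $A_\lambda$ has interior,
$$A'(\lambda)=-\int_{\partial A_\lambda}\max_{x\in V}(x\cdot n)\,dl=-2\operatorname{mix}(A_\lambda,V), \tag{7}$$
where $\operatorname{mix}$ denotes mixed area.

### A. The shape factor

Normalize $c=0$ and $h=1$, and put $D(x)=(b-|x|)_+$.

**Lemma V.1 (Chords).** If $x_1,x_2\in\partial V$ span a chord $\sigma$ of length $L$, then
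$$(F(x_2)-F(x_1))\cdot\frac{x_2-x_1}{L}-\int_\sigma f\,dl\ \ge\ \frac{bL}{6}\max_\sigma D .$$

*Proof.* Let $\sigma$ lie on the line $x\cdot\nu=e$, where $|\nu|=1$ and $e\ge0$. Put $W=V\cap\{x\cdot\nu\ge e\}$. The first term equals $\int f\,\nu\cdot n\,dl$ over the arc of $\partial V$ bounding $W$. By the divergence theorem, the left side is
$$\int_W\nu\cdot\nabla f\ \ge\ \int_Wx\cdot\nu\ \ge\ 0.$$
If $e\ge b$, then $D=0$ on $\sigma$. Otherwise $W$ contains the triangle with base $\sigma$ and apex $b\nu$. That triangle contributes at least $bL(b-e)/6$, and $D\le b-e$ on $\sigma$. ∎

In particular, if $F_\lambda(x_1)=F_\lambda(x_2)$, then
$$\Gamma(\sigma):=\int_\sigma(\lambda-f)\,dl\ \ge\ \frac{bL}{6}\max_\sigma D\ \ge 0. \tag{8}$$
The next proof decomposes $V$ into such chords and into polygons bounded by them.

*Proof of Proposition IV.2.* Every convex body is a limit of bodies with real-analytic boundary of positive curvature [14, §3.4]. Along such a sequence the centroids and the curves $F$ converge, and $P-A$ converges for almost every $\lambda$. Uniformly along the sequence, $P-A$ vanishes for small $\lambda$ and is $O(\lambda^2)$. Hence $\beta$ converges. We may thus assume that $V$ is such a body and is not a disc.

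*Step 1: the decomposition.* Since $V'$ is strictly convex, the constraint indexed by $x$ in (4) can be active at $y\in A_\lambda$ only if $y=F_\lambda(x)$. Thus $\partial A_\lambda$ contains no segment.

Call $x\in\partial V$ *alive* at $\lambda$ if $F_\lambda(x)\in A_\lambda$. In that case $F_\lambda(x)$ is the unique point of $A_\lambda$ with outer normal $n(x)$. Every point of $\partial A_\lambda$ arises in this way. By (4), $x$ is alive exactly when
$$\lambda\le\tau(x):=\min_{x'\in\partial V}\frac{(F(x')-F(x))\cdot n(x')}{(x'-x)\cdot n(x')}.$$
The quotient extends analytically to $x'=x$, with value $f(x)$. So $b^r\le\tau\le f\le1$, and $\tau$ is continuous and subanalytic. Therefore $\partial V$ splits into finitely many arcs, inside each of which $\tau$ is constant or is analytic with nonzero derivative. Put $\tau_*=\max\tau$. The set $A_\lambda$ has interior for $\lambda<\tau_*$, is a point for $\lambda=\tau_*$, and is empty afterwards.

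For $\lambda<\tau_*$, call the components of $\{\tau<\lambda\}$ *dead arcs*. Take $x$ in a dead arc, and let $y\in A_\lambda$ have outer normal $n(x)$. The normal cone at $y$ has angle less than $\pi$. It is generated by normals of active constraints, which belong to alive points. It therefore contains the normals of the whole closed arc. Hence the normal turns by less than $\pi$ along the arc, and $F_\lambda$ maps both endpoints to $y$.

Apply this at parameters decreasing to $\lambda$. In the limit, the normals of any component of $\{\tau\le\lambda\}$ share a support point of $A_\lambda$. So all points of that component with $\tau=\lambda$ have the same image under $F_\lambda$. This is also true for $\lambda=\tau_*$.

If $\tau$ were constant on an arc, $F_\lambda$ would be constant there. Then $f=\lambda$ on the arc, and analyticity would make $V$ a disc. Hence all level sets of $\tau$ are finite. Outside a finite set of exceptional values of $\lambda$, the endpoints of the dead arcs move analytically.

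Extend $\tau$ to $V$ by letting $\{\tau\ge\lambda\}$ be the convex hull of the points alive at $\lambda$. For $\lambda<\tau_*$, the set $\{\tau<\lambda\}$ is then the union of the caps cut off by the chords of the dead arcs. Up to a null set, $V$ consists of the regions swept by these chords and of finitely many polygons, which appear at the exceptional values. On each polygon $\tau$ is a constant $\lambda$, and all its vertices have the same image under $F_\lambda$.

*Step 2: an identity.* On the alive arcs, $F_\lambda$ traces $\partial A_\lambda$ with line element $(f-\lambda)\,dl$. By (3) and (7),
$$P'-A'=\int_{\partial V\cap\{\tau<\lambda\}}(x\cdot n)(\lambda-f)\,dl .$$
For a cap with chord $\sigma$, let $\nu$ be the unit normal of $\sigma$ pointing into the cap. Let $e(\sigma)$ be the value of $x\cdot\nu$ on $\sigma$; it may be negative. The divergence theorem on each cap gives
$$P'-A'=\int_{V\cap\{\tau<\lambda\}}\big(2\lambda-(r+2)f\big)\,dx+\sum_\sigma e(\sigma)\Gamma(\sigma),$$
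with no chords for $\lambda>\tau_*$. Integrate (5) by parts and apply Fubini's theorem:
$$\frac{2\pi\beta}{q(q+1)}=r\int_V\frac{\tau-f}{\tau^{1+q}}\,dx+\int_0^{\tau_*}\sum_\sigma\frac{e(\sigma)\Gamma(\sigma)}{\lambda^{2+q}}\,d\lambda. \tag{9}$$

*Step 3: moving chords.* Let $x_1(\lambda),x_2(\lambda)$ be the endpoints of a dead arc, and write $f_j=f(x_j)$. Differentiating $F_\lambda(x_1)=F_\lambda(x_2)$ shows that the point $x_j-(f_j-\lambda)\dot x_j$ is the same for $j=1,2$. It is therefore the intersection of the two tangent lines.

Let $m>0$ be the height of this point above the chord. The cap lies in the triangle formed by the chord and the tangents, so $e+m\ge\max_Vx\cdot\nu\ge b$. The ends of the chord advance with normal speeds
$$v_j=-\dot x_j\cdot\nu=\frac{m}{f_j-\lambda}>0.$$
Along the chord the speed $v$ is affine; call its mean $\bar v$.

The end farther from the origin is the slower one. Pairing points symmetric about the midpoint of $\sigma$ therefore gives $\int_\sigma(v-\bar v)f\,dl\le0$. Consequently
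$$\int_\sigma(\lambda-f)\,v\,dl\ge\bar v\,\Gamma .$$

Let $\xi$ be the coordinate along the chord's line, measured from the point nearest the origin. Then $(\xi f)'\le(r+1)f$, and $(\xi_1+\xi_2)(f_2-f_1)\ge0$. Integrating and using (8),
$$\tfrac L2(f_1+f_2)\le(r+1)\int_\sigma f\,dl\le(r+1)\lambda L .$$
By the inequality of arithmetic and harmonic means,
$$\bar v\ge\frac{2m}{f_1+f_2-2\lambda}\ge\frac m{r\lambda}.$$
Thus $r\lambda\bar v+e\ge b$. Since $e\ge-1$, this implies $r\lambda\bar v+e\ge\frac b2\,r\lambda\bar v$. Per unit of $\lambda$, the chord's total contribution to the right side of (9) is therefore at least
$$\frac{(r\lambda\bar v+e)\Gamma}{\lambda^{2+q}}\ \ge\ \frac b2\,\bar v\,\Gamma\ \ge\ \frac{b^2}{12}\int_\sigma D\,v\,dl .$$

*Step 4: polygons.* Triangulate each polygon using its vertices. All three sides of each triangle $T$ satisfy (8).

If $0\in T$, homogeneity shows that the mean of $f$ on $T$ is at most $2\lambda/(r+2)$. Hence $\int_T(\lambda-f)\ge\lambda|T|/3\ge\frac b3\int_TD$.

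If $0\notin T$, then $\max_TD$ is attained on a side. The mean of a convex function on a triangle is at most the average of its three side means, as one sees by subdividing at the barycenter and using Jensen's inequality. So (8) gives $\int_T(\lambda-f)\ge\frac b{18}\int_TD$.

Altogether the right side of (9) is at least $\frac{b^2}{18}\int_VD=\pi b^5/54$. Since $q(q+1)\ge2$, the proposition follows. ∎

### B. Convex environments

**Lemma V.2 (Gluing).** Suppose that a convex open set $O$ is covered by finitely many convex polygons $V_i$ with disjoint interiors and centroids $c_i$. Suppose that each common edge lies on the bisector of the two centroids. Then the boundary maps of the cells can be translated to form one continuous map $F$ on the edges in $O$. Moreover, there are numbers $w_i$ such that $g_i=w_i-\lambda|c_i|^2/2-y\cdot c_i$ satisfies
$$g_j-g_i=(c_j-c_i)\cdot(F_\lambda(x)-y) \tag{10}$$
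for all $\lambda$ and $y$, and all $x\in O$ on a common edge of $V_i$ and $V_j$.

*Proof.* Extend each boundary map to a Lipschitz map $F_i$ on $V_i$. Along a common edge, $dF_i=dF_j$ and $(c_i-c_j)\cdot dF_i=0$. So the piecewise forms $dF_i$ and $c_i\cdot dF_i$ are closed in $O$, and have continuous potentials $F$ and $\Phi$. On $V_i\cap O$ we have $\Phi=c_i\cdot F-w_i$ for a constant $w_i$. Thus $w_j-w_i=(c_j-c_i)\cdot F(x)$ on the edge. The bisector equation $(|c_j|^2-|c_i|^2)/2=(c_j-c_i)\cdot x$ gives (10). ∎

By (10), the inequality $g_i\le g_j$ is exactly the constraint in (4) that the common edge imposes on the erosion of cell $i$.

*Proof of Theorem IV.3.* Apply Lemma V.2 to the interior of $\Omega$. On $\partial\Omega$ we have $dF=s^r\,dx$, so $F(\partial\Omega)$ bounds a convex polygon $\Omega'$ with sides parallel to those of $\Omega$. Define the signed area $P_\Omega$ and the erosion area $A_\Omega$ from the pair $(\Omega,\Omega')$. Interior edges cancel, so $P_\Omega=\sum_iP_i$.

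Let $y+\lambda\Omega\subset\Omega'$, and choose $i$ minimizing $g_i$. Then $y$ satisfies the constraints (4) of $V_i$: on interior edges by (10), and on edges in $\partial\Omega$ by assumption. Hence $A_\Omega\le\sum_iA_i$, and
$$\sum_i(P_i-A_i)\le P_\Omega-A_\Omega .$$

Put $\Lambda=(r+2)\mathcal H_r(c)/(2|\Omega|)$. By (3), $P_\Omega'=2|\Omega|(\lambda-\Lambda)$ and $\operatorname{mix}(\Omega',\Omega)=\Lambda|\Omega|$. While the erosion $A_\lambda$ of $\Omega'$ has interior, the inclusion $A_\lambda+\lambda\Omega\subset\Omega'$ and (7) give $A_\Omega'\ge P_\Omega'$. Afterwards $A_\Omega'=0$. In both cases $(P_\Omega-A_\Omega)'\le2|\Omega|(\lambda-\Lambda)_+$. Therefore
$$P_\Omega-A_\Omega\le|\Omega|(\lambda-\Lambda)_+^2 .$$
Integrating as in (5) gives $\pi\sum_i\beta(V_i)\le|\Omega|\Lambda^{-q}$. This is the first inequality in (6), and the second follows from (1).

For equal squares, $V_i'$ is a translate of $\Lambda V_i$. Then $\pi\beta(V_i)=|V_i|\Lambda^{-q}$, and equality holds. ∎

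### C. Pairwise exchanges

From now on $r=1$.

**Lemma V.3.** There is $K=K(\Omega)$ with the following properties. A pairwise-optimal partition of $G_\eta$ satisfies $d_{p_i}(c_i,\cdot)=s$ on $p_i$, and $\eta^2\#p_i\le K(\delta_i+\eta)^2$. The positions of a pairwise-optimal Voronoi partition of $\Omega$ form a $K$-equilibrium.

*Proof.* On the graph, put $\hat s=d_{p_i}(c_i,\cdot)$ on $p_i$. Every edge $xy$ satisfies $\hat s(y)\le\hat s(x)+|x-y|$. This is clear within a territory. Across two territories, a violation would contradict (2) with $(a,b)=(c_i,c_j)$. Hence $\hat s\le s$, and so $\hat s=s$.

Follow a shortest path from $c_i$ to a nearest other centroid. Let $y\in p_j$ be its first vertex outside $p_i$. Then $p_i$ and $p_j$ are adjacent, and $d_u(c_i,c_j)\le d(c_i,y)+s(y)\le\delta_i$.

Cut a fixed triangulation of $\Omega$ by twelve sectors of angle $30^\circ$ with apex $c_i$. Some resulting convex piece contains at least a fraction $\theta=\theta(\Omega)$ of $p_i$; call this part $X$. Choose $a\in X$ at the median Euclidean distance $t$ from $c_i$. Every $x\in X$ with $|x-c_i|\ge t$ sees $a$, and
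$$|x-a|\le|x-c_i|-t+2t\sin15^\circ\le s(x)-t/3 .$$
The pair $(a,c_j)$ thus saves $t/3$ on a fraction $\theta/2$ of $p_i$. It loses at most $\delta_i$ on the rest of $p_i$, and nothing on $p_j$. By (2), $t\le6\delta_i/\theta$. Half of $X$ lies within distance $t$ of $c_i$, which bounds $\#p_i$.

In the continuous case let $j$ be a nearest other robot. Its cell meets $V_i$ at the midpoint of a shortest path. The same argument, with areas and with $a$ in the closure of $X$, gives $|p_i|\le K\delta_i^2$. This implies the first equilibrium condition. The second follows from (2) with $b=c_j$. ∎

### D. Geometry of equilibria

Consider a $K$-equilibrium. Its points are distinct, by the first condition applied to the robots at one position. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\Omega$ and $K$, and $\kappa$ denotes small constants of this kind.

**Lemma V.4 (Separation).** For all $x$ and $i$, we have $s(x)\lesssim d(x,c_i)-s(x)+\delta_i$.

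*Proof.* Suppose that along a sequence of equilibria the right side, $e$, is $o(s(x))$. A unit-speed shortest path $\gamma$ from $c_i$ to $x$ satisfies $s(\gamma(u))\ge u-e$.

Pass to a subsequence and choose $t$ with $e\ll t\ll s(x)$ such that $\operatorname{dist}(c_i,Z)/t$ and $\operatorname{dist}(c_i,\partial\Omega)/t$ each tend to $0$ or $\infty$. One of any three widely separated scales will do. Translate and rescale by $1/t$. Then $c_i\to0$, and $\Omega$ agrees on growing discs with a fixed sector $S$ with apex $0$, possibly a plane or half-plane. The paths converge to a ray with direction $\nu$.

Distance in $S$ obeys the law of cosines, with angles measured inside $S$ and truncated at $\pi$. A limit $c'$ of robot positions satisfies $d(u\nu,c')\ge u$ for all $u$. Hence $c'=0$ or $\angle(\nu,c')\ge\pi/2$.

For small $\varepsilon$, the set $W=\{z\in S:1\le|z|\le2,\ \angle(z,\nu)\le\varepsilon\}$ has area at least $\varepsilon$. If $z\in W$ and $d(z,c')\le|z|$, then $|c'|\le4\varepsilon$. So eventually all nearest robots of points of $W$ lie in $B(0,5\varepsilon)$. These robots have $\delta_j\le6\varepsilon$, and their open geodesic balls of radius $\delta_j/2$ are disjoint. Thus $\sum\delta_j^2\lesssim\varepsilon^2$. The first equilibrium condition gives $\varepsilon\lesssim\varepsilon^2$, which fails for small $\varepsilon$. ∎

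Consequently $V_i$ has diameter $\lesssim\delta_i$. It also contains the geodesic ball of radius $\delta_i/2$ about $c_i$. Since $\delta_i\le d(c_i,c_j)$ for $j\ne i$,
$$\delta_i\lesssim\delta_j+\operatorname{dist}(V_i,V_j). \tag{11}$$
So touching cells have comparable sizes, and each cell touches $O(1)$ others.

Call a cell *ordinary* if neither it nor any cell touching it contains a corner. All but $O(1)$ cells are ordinary.

**Lemma V.5.** An ordinary cell is a convex polygon with centroid $c_i$. Its edges lie on bisectors or on $\partial\Omega$. It contains $B(c_i,\kappa\delta_i)$, and so $\beta(V_i)\gtrsim1$.

*Proof.* Let $x\in V_i\cap V_j$, allowing $j=i$. A shortest path from $c_j$ to $x$ lies in $V_j$, so it is a segment avoiding $Z$. Hence $d(\cdot,c_j)$ is Euclidean near $x$. Thus $V_i$ is locally a finite intersection of half-planes. Being closed and connected, it is convex by Tietze's theorem. Other cells meet only its boundary, so $c_i$ is its centroid.

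Write $\omega=(x-c_i)/|x-c_i|$, so that $\int_{V_i}\omega=0$. Suppose a supporting line with outer normal $n$ were at distance $b\ll\delta_i$ from $c_i$. The part of $V_i$ where $\omega\cdot n>0$ would have area $O(b\delta_i)$. But $|V_i|\asymp\delta_i^2$, so half of $V_i$ would have $\omega\cdot n\le-\kappa$, a contradiction. ∎

Let $\mu$ be the measure on $\Omega$ with density $\delta(x)=\max\{\delta_i:x\in V_i\}$. Then
$$\mathcal H_1(c)\lesssim\mu(\Omega)\lesssim1,\qquad\mu(V_i)\asymp\delta_i^3 .$$
Put $\ell(o)=\operatorname{dist}(o,Z)$.

### E. Counting away from corners

We now localize the proof of Theorem IV.3. We use the following distortion theorem [19, Theorem 3.6.2]. If $F$ is quasiconformal on $B(0,2t)$ and $F(0)=0$, then
$$|F(x)|\le\Theta(|x|/|x'|)\,|F(x')|\qquad\text{for }x,x'\in B(0,t),\ x'\neq 0, \tag{12}$$
where $\Theta$ is an increasing homeomorphism of $[0,\infty)$ depending only on the dilatation.

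**Lemma V.6.** There is a constant $\varepsilon_0>0$ such that the discs $B_o=B(o,\varepsilon_0\ell(o))$, for $o\in\Omega\setminus Z$, satisfy $\mu(2B_o)\lesssim\mu(B_o)$. If $o$ is the centroid of an ordinary cell, then also
$$\#\{i:c_i\in B_o\}\lesssim\frac{\ell(o)^3\sqrt N}{\mu(B_o)} .$$

*Proof.* Let $R=\varepsilon_0\ell(o)$, and suppose first that $R<\delta(o)$. The doubling bound follows from (11). If $o$ is an ordinary centroid, then $\delta(o)\lesssim\ell(o)$, so $\mu(B_o)\lesssim\ell(o)^3$. Also $B_o\cap\Omega$ is convex, so it contains no other robot.

Now let $R\ge\delta(o)$. Rescale so that $o=0$ and $R=1$, and write $\mathbb B_t=B(0,t)$. By (11), for $t\ge1$ every cell meeting $\mathbb B_t$ lies in $\mathbb B_{C_0t}$, where $C_0\geq 1$ is a constant.

Given any constant $M$, we can therefore choose $\varepsilon_0$ so small that all cells meeting $\mathbb B_M$ are ordinary and lie in a disc meeting at most one side of $\Omega$. If there is such a side, add the mirror images of the cells across it. This at most doubles $\mu(\mathbb B_t)$ and the number of cells, and we enlarge $C_0$ accordingly. Lemma V.2 now applies to $\mathbb B_M$. The constants below do not depend on $M$, which is fixed last.

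*The map $F$.* The polygon $V_i'$ has diameter $\lesssim\delta_i^2$ and contains a translate of $\kappa\delta_iV_i$. So it contains a disc of radius $\gtrsim\delta_i^2$, with some center $y_i$. Set $F(c_i)=y_i$ and extend $F$ affinely along segments from $c_i$ to $\partial V_i$. Then $|DF|\asymp\delta$ and $\det DF\asymp\delta^2$. Edge directions are preserved, so $F$ is an orientation-preserving local homeomorphism.

Let $U_t$ be the union of the cells meeting the open disc $\mathbb B_t$, with holes filled. It is a Jordan domain between $\mathbb B_t$ and $\mathbb B_{C_0t}$. For distinct $x,x'$ on cell boundaries, summing Lemma V.1 along $[x,x']$ gives $(F(x')-F(x))\cdot(x'-x)>0$. Hence $F$ is injective on $\partial U_t$, and by degree on $U_t$, whenever $C_0t<M$. So $F$ is quasiconformal there, with bounded dilatation.

Normalize $F(0)=0$ and put $\Lambda=\max_{|x|\le1}|F(x)|$. By (12) and Cauchy–Schwarz, $\mu(\mathbb B_2)\lesssim|F(\mathbb B_2)|^{1/2}\lesssim\Lambda$. By (12) again, each radial segment from $|x|=\kappa$ to $|x|=1$ has an image of length $\gtrsim\Lambda$. Integrating over directions gives $\mu(\mathbb B_1)\gtrsim\Lambda$. This proves the doubling bound and shows that $\Lambda\asymp\mu(\mathbb B_1)$.

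*A covering property.* By (12), choose $M_1>1$ so that $|F(x)|\ge4\Lambda$ for $|x|\ge M_1$. Put $U=U_{3C_0^2M_1}$, which lies in $\mathbb B_{M_2}$ with $M_2=3C_0^3M_1$. Choose $M_3$ so that $F(\mathbb B_{M_3})$ contains a disc containing $F(U)$. Fix $M>2C_0M_3$, which justifies these uses of (12).

On that disc, consider the function of $y$ equal to $c_i\cdot y-w_i$ on $F(V_i)$. It is continuous and convex across every edge. It is therefore convex, and dominates each of its affine pieces.

Let $|y|\le2\Lambda$ and $\lambda\le\lambda_0:=\Lambda/M_2^2$. Suppose that a cell $V_i\subset U$ touches $\partial U$, so that $|c_i|\ge2C_0M_1$. The point $y'=y+\Lambda c_i/|c_i|$ lies in $F(V_k)$ for a cell $V_k$ meeting $\mathbb B_{M_1}$. Convexity gives $w_i-y'\cdot c_i\ge w_k-y'\cdot c_k$. Hence
$$g_i-g_k\ge\Lambda(|c_i|-|c_k|)-\lambda M_2^2/2>0 .$$
So the minimum of $g$ over the cells of $U$ is attained at a cell whose neighbors all lie in $U$. By (10), $y$ belongs to the erosion of that cell.

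On $\partial U$ we have $|F(x)|>|\lambda x+y|$, so $F_\lambda(\partial U)$ winds once around $y$. Let $X_i(y,\lambda)$ be the winding number of $F_\lambda(\partial V_i)$ around $y$, minus the indicator of the erosion of cell $i$. Winding numbers add, and therefore
$$\sum_{V_i\subset U}X_i(y,\lambda)\le0\qquad\text{for }\lambda\le\lambda_0\text{ and almost every }|y|\le2\Lambda. \tag{13}$$

*Integration.* We have $\int X_i\,dy=P_i-A_i$, and $X_i=0$ almost everywhere for $\lambda<\kappa\delta_i$. For larger $\lambda$, $|X_i|\lesssim1$ because $V_i$ has $O(1)$ sides. Its support then has diameter $\lesssim\lambda\delta_i$ and lies within $O(\lambda)$ of $y_i$.

Multiply (13) by $\psi(y)=\min\{1,(2-|y|/\Lambda)_+\}$ and integrate in $y$. For $\lambda\le\lambda_0$ this gives
$$\sum_i\psi(y_i)(P_i-A_i)\lesssim\sum_{i:\ \kappa\delta_i\le\lambda}\frac{\lambda^3\delta_i^2}{\Lambda}.$$
Integrate against $\lambda^{-5}\,d\lambda$. For each cell, the omitted range $\lambda>\lambda_0$ contributes $O(\delta_i^2/\max\{\lambda_0,\delta_i\}^2)=O(\delta_i/\Lambda)$ in absolute value. Thus
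$$\sum_{V_i\subset U}\psi(y_i)\beta(V_i)\lesssim\frac1\Lambda\sum_{V_i\subset U}\delta_i\lesssim\frac{\sqrt N}{\Lambda},$$
because $\sum_{V_i\subset U}\delta_i^2\lesssim1$. Every $\beta(V_i)$ is $\gtrsim1$, and $\psi(y_i)=1$ when $c_i\in\mathbb B_1$. Undoing the scaling completes the proof. ∎

### F. Corners

**Lemma V.7.** There is a constant $\alpha\in(0,1]$ such that $\mu(B_o)\gtrsim\ell(o)^{3-\alpha}\mu(\Omega)$ for all $o\in\Omega\setminus Z$.

*Proof.* By doubling, $\mu(B_o)\asymp\mu(B_{o'})$ whenever $|o-o'|\le\varepsilon_0\ell(o)/4$. Chaining such steps shows that all discs $B_o$ with $\ell(o)\gtrsim1$ have mass comparable to one number $\mu_*$.

Place a corner at $0$, and work in a fixed disc in which $\Omega$ is a sector and $\ell(x)=|x|$. Put $\mu_R=\mu\{R\le|x|\le2R\}$. Chaining also gives $\mu_R\asymp\mu_{2R}\asymp\mu(B_o)$ for $|o|\asymp R$. For a small constant $R_0$, it suffices to prove
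$$\mu(B(0,R_0))\lesssim\mu_*,\qquad\mu_R\gtrsim R^{3-\alpha}\mu_*\quad(R\le R_0). \tag{14}$$

Let $\delta_0=\delta(0)$. By (11) and doubling,
$$\mu(B(0,R))\asymp\mu_R\asymp\delta_0R^2\qquad\text{for }R\lesssim\delta_0. \tag{15}$$
This settles the case $\delta_0\gtrsim1$. Otherwise let $R_*$ be a large constant multiple of $\delta_0$; we may assume that $R_*/R_0$ is small.

Apply Lemma V.4 with a robot nearest to $0$. It gives $s(x)\le(1-\kappa)|x|$ once $|x|$ exceeds a constant multiple of $\delta_0$. Cells are connected, so a cell meeting $\{R_*\le|x|\lesssim R_0\}$ has $|x|\asymp|c_i|$ throughout. The same holds for its neighbors, so it is ordinary.

Define
$$\Pi=|x|^2-s^2,\qquad\Xi=\frac{s\,x}{|x|^2\sqrt\Pi}.$$
On these cells $\Pi\asymp|x|^2$. Since $\nabla s=\omega$, direct computation gives
$$\Pi-|c_i|^2=2s\,c_i\cdot\omega,\qquad\operatorname{div}\Xi=\Pi^{-3/2}\,c_i\cdot\omega,\qquad x\cdot\nabla\Pi=\Pi+|c_i|^2 .$$
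In particular, $\Xi\cdot\nabla\Pi\asymp s/|x|$.

Let $\zeta$ be Lipschitz and supported in $[R_*^2,4R_0^2]$, and put $\chi(t)=\zeta(t)t^{-3/2}$. The field $\zeta(\Pi)\Xi$ is Lipschitz, compactly supported and tangent to the walls. Its divergence therefore integrates to zero. Using $\int_{V_i}\omega=0$, we obtain
$$\sum_i\int_{V_i}\Big[\big(\chi(\Pi)-\chi(|c_i|^2)\big)\,c_i\cdot\omega+\zeta'(\Pi)\,\Xi\cdot\nabla\Pi\Big]=0, \tag{16}$$
summed over the cells meeting the support. Note that $c_i\cdot\omega$ has the sign of $\Pi-|c_i|^2$.

First let $\chi$ be piecewise linear, with values $0,1,1,0$ at $R_*^2,4R_*^2,R_0^2,4R_0^2$. Cells that reach $\Pi\ge R_0^2$ contribute $O(\mu_*)$ to (16). On the other cells both terms are nonnegative. A cell on which $4R_*^2<\Pi<R_0^2$ contributes $\gtrsim\delta_i^3$, so these cells have total mass $\lesssim\mu_*$. They cover an annulus of radius comparable to $\delta_0$, whose mass controls the remaining inner cells by (15). This proves the first part of (14).

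Next, for $R_*\le R<R_0/2$, let $\zeta$ be piecewise linear, with values $0,1,1,0$ at $R^2,4R^2,R_0^2,4R_0^2$. Cells meeting $\{R^2\le\Pi\le4R^2\}$ contribute $O(\mu_R/R^3)$. On the other cells both terms are nonpositive. On a cell where $4R^2<\Pi<R_0^2$, the first term is at most $-\kappa s(c_i\cdot\omega)^2/|c_i|^5$. By Lemma V.5, its integral is at most $-\kappa\delta_i^3/|c_i|^3$. Using doubling for the boundedly many annuli at either end, we obtain
$$S(R):=\sum_{k\ge0:\ 2^kR\le R_0}\frac{\mu_{2^kR}}{(2^kR)^3}\ \lesssim\ \frac{\mu_R}{R^3}=S(R)-S(2R).$$
Hence $S(2R)\le(1-\kappa)S(R)$. Iteration gives $\mu_R/R^3\gtrsim R^{-\alpha}\mu_*$ for some $\alpha\in(0,1]$. By (15), this bound extends to $R<R_*$. ∎

### G. Completion of the proofs

*Proof of Proposition IV.5.* By Vitali's covering lemma, we can select ordinary centroids $o$ so that the discs $B_o$ cover all ordinary centroids while the discs $\frac15B_o$ are disjoint. Each dyadic range of $\ell(o)$ contains $O(1)$ selected points, so $\sum_o\ell(o)^\alpha\lesssim1$. Lemmas V.6 and V.7 give
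$$N\lesssim1+\sum_o\frac{\ell(o)^\alpha\sqrt N}{\mu(\Omega)}\lesssim\frac{\sqrt N}{\mu(\Omega)} .$$
Therefore $\mathcal H_1(c)\lesssim\mu(\Omega)\lesssim N^{-1/2}$. ∎

*Proof of Theorem IV.6.* Statement 1 follows from Lemma V.3, Proposition IV.5 and (1).

For statement 2, fix $N$ and take any sequence of pairwise-optimal partitions with $\eta\to0$. Pass to a subsequence whose centroids converge to some $c$. We claim that $c$ is a $K$-equilibrium, with $K$ from Lemma V.3.

The points whose nearest robots in $c$ all belong to $I$ form a relatively open set. For small $\eta$, the vertices in any compact subset of it are owned by robots in $I$. Hence its area is at most
$$\liminf\eta^2\sum_{i\in I}\#p_i\le K\sum_{i\in I}\delta_i^2 .$$

Next let $V_i$ be a convex body whose interior meets no other cell. Then $p_i$ differs from the set of vertices in $V_i$ by $o(\eta^{-2})$ vertices. It also eventually contains all vertices near any given interior point of $V_i$. Between vertices of $p_i\cap V_i$ the induced distance is Euclidean, and all distances in $p_i$ are bounded by Lemma V.3. The discrete centroid condition therefore passes to the limit, which proves the claim.

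By Lemma V.3 and Proposition IV.5,
$$\eta^2\mathcal H_{\rm expected}(p)\to\mathcal H_1(c)\le C(\Omega,K)/\sqrt N .$$
The Riemann sums of $s$ converge uniformly over all configurations, so $\liminf\eta^2\min\mathcal H_{\rm expected}\ge\mathcal H_1^*(N)$. By (1), the limit superior of the worst ratio as $\eta\to0$ is bounded by a constant depending only on $\Omega$. Any larger $C$ satisfies statement 2. ∎

## VI. Numerical examples

Take $r=1$. A regular polygon whose mean distance to the center is $\bar s$ has $\beta=4|V|/(9\pi\bar s^2)$. For a rectangle, let $\lambda_2\le\lambda_1$ be the means of $f$ over its long and short sides. Then (5) gives $\beta=|V|(2\lambda_2-\lambda_1)/(\pi\lambda_2^3)$.

| Cell | $\beta$ | $\beta^{-1/2}$, rounded up |
|---|---|---|
| Regular hexagon | 0.994 | 1.003 |
| Square | 0.966 | 1.018 |
| $2\times1$ rectangle | 0.691 | 1.204 |

Thus a centroidal Voronoi partition of a convex polygon whose average shape factor is at least that of a square is within $2\%$ of the global optimum, for every $N$.

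The centroidal condition alone gives no constant factor. Divide the unit square into $N$ equal vertical strips. This partition is centroidal Voronoi and costs at least $1/4$, whereas $\mathcal H_1^*(N)=O(N^{-1/2})$. For odd $N$ and $k$, the same gap appears on $G_\eta$ with $\eta=1/(kN-1)$. On these graphs Lloyd-type equilibria can lose a factor of order $\sqrt N$, while for large $k$ pairwise-optimal partitions lose at most an absolute constant.

## VII. Conclusions

With uniform demand in a polygonal environment, pairwise exchanges make territories round, and the centroid conditions turn roundness into a global bound on the cost. The robots need no information about distant territories, and the guarantee does not deteriorate as the team grows.

The constant in Theorem IV.6 depends on the environment and has not been computed. The resolution $\eta_0$ comes from compactness and is not explicit, and we do not bound the number of exchanges. Nonuniform demand and the four-connected grids simulated in [1] are not covered.
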